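# A Short Proof of the Generalization Bound for Momentum Methods with and without Fine-tuning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of the main theorem of Sun, Huai, Jha and Zhang (KDD 2022), a PAC-Bayesian bound for Quasi-Hyperbolic Momentum (QHM). The original argument imports an expansion of the stationary covariance and discards its remainders. We use two scalar moment equations and the concavity of the logarithm. No matrix equation is solved, and the Hessian need not commute with the noise covariance. The proof covers every stable learning rate and identifies the discarded terms. The published formula for the KL divergence is not an exact equality, but the generalization bound built from it holds without any error term for small learning rates.

**CCS CONCEPTS:** Theory of computation → Sample complexity and generalization bounds.

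**KEYWORDS:** Momentum; PAC-Bayes; Stationary Distribution; Fine-tuning

## 1 INTRODUCTION

QHM [8] is a three-parameter optimizer that contains Stochastic Gradient Descent (SGD), heavy ball momentum and Nesterov's method. The main theorem of Sun et al. [13, Theorem 3] bounds its generalization gap by the KL divergence between its stationary distribution and a Gaussian prior. It then expresses this divergence through the hyperparameters.

The difficulty lies in the trace and determinant of the stationary covariance. In [13] both come from a lemma whose proof is omitted. That lemma is adapted from the second-order analysis of a $2d$-dimensional linear system by Gitman et al. [3]. Exact variance formulas are also known [6, 14], but variances along the Hessian's eigenvectors do not determine the determinant when the noise correlates these directions.

Our observation is that these correlations never have to be computed. Treating the Hessian and the noise covariance as if they commuted leaves the trace unchanged and can only lower the determinant. The bound therefore reduces to a problem in one dimension.

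The contributions are as follows:

- We prove the main theorem of [13], including its stationary-distribution and PAC-Bayesian ingredients. Beyond elementary linear algebra and probability, the only result quoted is Hoeffding's inequality.
- We keep the terms that [13] drops, and show by example that they cannot be dropped from an exact statement.
- Separately, we give a short proof of the nonconvex convergence guarantee [13, Theorem 2].

Section 2 fixes the setting. Sections 3 and 4 state the convergence results and the main theorem. Section 5 examines the discarded terms, and Section 6 discusses earlier work. All proofs are in the Appendix (Section 8). The main theorem needs only Sections 8.1 and 8.2.

## 2 BACKGROUND

### 2.1 Priors for Learning from Scratch and Fine-tuning

Let $\mathcal R(\theta)$ be the target risk of $\theta\in\mathbb R^d$, and let $\hat{\mathcal R}(\theta)$ be the empirical risk on $n$ i.i.d. examples. Their averages over $\theta\sim Q$ are written $\mathcal R(Q)$ and $\hat{\mathcal R}(Q)$.

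In the generalization bound, the loss takes values in $[0,1]$. This hypothesis is implicit in [13], through the PAC-Bayesian theorem quoted there. Some normalization is unavoidable: multiplying the loss and dividing the learning rate by the same constant rescales the gap without changing the iterates.

The prior is $P=\mathcal N(\theta_0,\lambda_0I)$. Its center $\theta_0$ is a random initialization when learning from scratch, and the pretrained parameter when fine-tuning. In both cases $\theta_0$ is independent of the target sample. We condition on it, so one proof covers both.

### 2.2 Quasi-Hyperbolic Momentum

Let $\alpha>0$, $0\le\beta<1$ and $0\le\nu\le1$. Starting from $\theta_1$ and $m_0=0$, with stochastic gradients $\hat g_k$, QHM performs

$$m_k=(1-\beta)\hat g_k+\beta m_{k-1},\qquad \theta_{k+1}=\theta_k-\alpha\,[(1-\nu)\hat g_k+\nu m_k].\tag{1}$$

This is the indexing of [3, 8] and of the system analyzed in [13, Equation (7)]. The first update can be rewritten as

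$$\hat g_k-m_k=\frac{\beta}{1-\beta}\,(m_k-m_{k-1}).\tag{2}$$

Define

$$u=\frac{\beta(1-\nu)}{1-\beta},\qquad w=\frac12-\frac{\nu\beta}{1+\beta},\qquad r(t)=\frac{1+2uwt}{(1+ut)(1-wt)}.$$

Then $u\ge0$, $0<w\le\frac12$, and $(1-\beta)(1+2u)=2(1+\beta)w$. Also $r(t)=1+\kappa t+O(t^2)$, where

$$\kappa=2uw-u+w=\frac{(4\nu^2-2\nu-1)\beta^2-2\nu\beta+1}{2(1-\beta^2)}.\tag{3}$$

Expansions in $\alpha$ are taken as $\alpha\to0$ with everything else fixed.

## 3 CONVERGENCE OF MOMENTUM SCHEMES

### 3.1 Quadratic Objective

**Assumption 1 (Quadratic Model with Gaussian Noise).** *The stochastic gradient is $\hat g_k=A(\theta_k-\theta^*)+\xi_k$. The $\xi_k$ are i.i.d. $\mathcal N(0,C)$, where $C=\Sigma/n_b$ and $n_b$ is the batch size. The matrices $A$ and $\Sigma$ are positive definite.*

This is the model of [13], which also uses the local Hessian $A$ at every step. Its only role is to define the posterior. The quantities $A$, $\Sigma$ and $\theta^*$ may depend on the sample.

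We call the hyperparameters *stable* if $\alpha w\|A\|<1$. This is the full stability region of QHM [3, Theorem 3].

**Lemma 1.** *Under Assumption 1, with stable hyperparameters, $\theta_k$ converges in distribution to a Gaussian $Q=\mathcal N(\theta^*,\Sigma_\theta)$. With $V=\frac\alpha2A^{-1}r(\alpha A)$,*

$$\operatorname{tr}\Sigma_\theta=\operatorname{tr}(CV),\qquad \det\Sigma_\theta\ge\det(CV)>0.$$

*If $A\Sigma=\Sigma A$, then $\Sigma_\theta=CV$.*

**Remark 3.1 (Connection to the Published Expansions).** By (3),

$$\operatorname{tr}\Sigma_\theta=\frac{\alpha}{2n_b}\operatorname{tr}(\Sigma A^{-1})+\frac{\kappa\alpha^2}{2n_b}\operatorname{tr}\Sigma+O(\alpha^3).$$

The relation $\det\Sigma_\theta=(\frac{\alpha}{2n_b})^d\det(\Sigma A^{-1})+O(\alpha^2)$ follows too. For $d=1$ it is a consequence of the trace formula, and for $d\ge2$ we have $\det\Sigma_\theta\le(\operatorname{tr}\Sigma_\theta)^d=O(\alpha^2)$. These are the two expansions used in [13]. For $d\ge2$ the second gives no lower bound on $\log\det\Sigma_\theta$, whereas Lemma 1 does.

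### 3.2 Nonconvex Objective

The next result is independent of the main theorem and does not use Assumption 1.

**Proposition 1.** *Let $\mathcal R\ge\mathcal R^*$ be $L$-smooth, and let $g_k=\nabla\mathcal R(\theta_k)$. Suppose that $\xi_k=\hat g_k-g_k$ has mean zero given the past and that $\mathbb E\|\xi_k\|^2\le\sigma^2$. If $\alpha\le\frac{1-\beta}{3L}$, then*

$$\frac1k\sum_{i=1}^k\mathbb E\|g_i\|^2\le\frac{2(\mathcal R(\theta_1)-\mathcal R^*)}{k\alpha}+\Big(1+\frac{\beta^2\nu^2}{1+\beta}\Big)L\alpha\sigma^2 .$$

This implies [13, Theorem 2], which restricts $\alpha$ further and has two additional nonnegative noise terms.

## 4 GENERALIZATION WITH AND WITHOUT FINE-TUNING

The bound of [13] is written in terms of

$$\mathcal E_1=\frac{\|\theta_0-\theta^*\|^2}{2\lambda_0}+\frac d2\log\lambda_0-\frac d2,$$

$$\mathcal E_2=-\frac12\log\det(\Sigma A^{-1})-\frac d2\log\frac{\alpha}{2n_b}+\frac{\alpha\operatorname{tr}(\Sigma A^{-1})}{4\lambda_0n_b}+\frac{\kappa\alpha^2\operatorname{tr}\Sigma}{4\lambda_0n_b}.$$

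There the origin is placed at $\theta^*$.

**Theorem 1.** *Under Assumption 1, let $P$ be either prior of Section 2.1, and let $\epsilon\in(0,1)$. With probability at least $1-\epsilon$, the following hold simultaneously for all stable hyperparameters.*

*(a) The stationary distribution satisfies*

$$\mathcal R(Q)\le\hat{\mathcal R}(Q)+\sqrt{\frac{KL(Q\|P)+\log\frac1\epsilon+\log n+\log2}{2n-1}}.$$

*(b) We have $KL(Q\|P)=\mathcal E_1+\mathcal E_2+\Delta-\Gamma$, where*

$$\Delta=\frac{\alpha\operatorname{tr}\big(\Sigma A^{-1}[r(\alpha A)-I-\kappa\alpha A]\big)}{4\lambda_0n_b}-\frac12\log\det r(\alpha A)=-\frac{\kappa\alpha}2\operatorname{tr}A+O(\alpha^2),$$

$$\Gamma=\frac12\log\frac{\det\Sigma_\theta}{\det(CV)}\ge0.$$

*If $A\Sigma=\Sigma A$, then $\Gamma=0$.*

*(c) Whenever $\Delta\le2-\log2$, and in particular for all sufficiently small $\alpha$,*

$$\mathcal R(Q)\le\hat{\mathcal R}(Q)+\sqrt{\frac{\mathcal E_1+\mathcal E_2+\log\frac1\epsilon+\log n+2}{2n-1}}.$$

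**Remark 4.1 (Connection to the Original Statement).** Part (a) is the inequality of [13, Theorem 3], with $\log2$ in place of $2$. That theorem also writes $KL=\mathcal E_1+\mathcal E_2$, and its proof says that the remainders of the expansions are ignored. Part (b) is the same formula with the ignored quantity, $\Delta-\Gamma$, restored. Read as an exact equality, the published formula is false (Section 5). Part (c) shows that substituting it into the published inequality is nevertheless valid for small $\alpha$.

**Remark 4.2 (An Explicit Range).** For $0\le t\le1$ we have $\frac1{1+ut}\le r(t)\le\frac1{1-t/2}\le1+t$. Also $\kappa\ge-u$. Hence (c) applies if $\alpha\|A\|\le1$ and

$$\frac{(1+u)\alpha^2\operatorname{tr}\Sigma}{4\lambda_0n_b}+\frac{u\alpha}{2}\operatorname{tr}A\le2-\log2 .$$

## 5 WHY THE CORRECTION TERMS ARE NEEDED

### 5.1 Part (c) needs a restriction beyond stability

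Take $d=1$, $A=\Sigma=n_b=\lambda_0=\alpha=1$ and $\nu=\frac12$. This is stable for every $\beta$. As $\beta\to1$,

$$\kappa=\frac{1-\beta-\beta^2}{2(1-\beta^2)}\to-\infty.$$

Thus $\mathcal E_1+\mathcal E_2\to-\infty$, although $KL\ge0$. The expression under the square root in (c) eventually becomes negative.

### 5.2 Without commutativity, $\Gamma$ need not tend to zero

Take SGD ($\nu=0$) with $A=\operatorname{diag}(a_1,a_2)=\operatorname{diag}(1,4)$ and $C=\begin{pmatrix}2&1\\1&2\end{pmatrix}$. Stationarity gives

$$(\Sigma_\theta)_{ij}=\frac{\alpha C_{ij}}{a_i+a_j-\alpha a_ia_j}.$$

The noise coordinates have correlation $\frac12$, while the correlation under $Q$ tends to $\frac25$ as $\alpha\to0$. Therefore $\Gamma\to\frac12\log\frac{1-4/25}{1-1/4}>0$.

### 5.3 The term $\Delta$ matters for tuning momentum

The momentum guidelines of [13] favor small $\kappa$, because of the last term of $\mathcal E_2$. That term has order $\alpha^2$, whereas $\Delta$ contains $-\frac12\kappa\alpha\operatorname{tr}A$.

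Suppose $A$ and $\Sigma$ commute, and compare two fixed choices of $(\beta,\nu)$ at the same sufficiently small $\alpha$. By (b), the choice with the *larger* $\kappa$ has the smaller divergence. This concerns the bound only, and does not contradict the experiments of [13].

## 6 RELATED WORK

### 6.1 Dynamics of momentum methods

Gitman et al. [3] found the stability region of QHM and the coefficient $\kappa$. Liu, Ziyin and Ueda [6] give the exact QHM covariance in the commuting case, and $\operatorname{tr}(A\Sigma_\theta)$ in general. Van Scoy and Lessard [14] obtain exact variances for an equivalent family from one Lyapunov equation per eigenvalue. Mohammadi et al. [11] relate such variances to the classical root test, which we also use.

The scalar variance formula is therefore not new. Neither are the two-step form of QHM [8, 14] or the Yule–Walker method of taking moments [2]. The determinant inequality in Lemma 1 is an instance of Oppenheim's inequality [12], and we prove it by the standard doubly stochastic argument (see [1]). Our contribution is to combine these tools so that one scalar variance gives the whole bound for an arbitrary noise covariance. We know of no earlier proof along these lines.

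In Proposition 1, the auxiliary sequence is the one used in [13], following [7]. We bound the momentum buffer after summing over time, as in Yu et al. [16], which removes the need for the Lyapunov function of [13]. Wang and Yurtsever [15] prove a related guarantee for a family containing QHM.

### 6.2 PAC-Bayesian analysis

He et al. [4] used the stationary distribution of SGD as a PAC-Bayesian posterior, and [13] treats momentum and fine-tuning in the same way. Part (a) of Theorem 1 and its proof are due to McAllester [9, 10]. We include the argument to keep the paper self-contained.

## 7 CONCLUSIONS

The generalization bound for QHM follows from the variance of one scalar recursion together with Jensen's inequality. The argument applies throughout the stability region, and it gives an explicit range of learning rates in which the truncated formula of [13] yields a rigorous bound.

## 8 APPENDIX

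### 8.1 Proof of Lemma 1

**Reduction to one dimension.** Translate so that $\theta^*=0$. Put $z_k=\theta_k+\alpha u\,m_{k-1}$ and $z_0=z_1$. By (1) and (2), $z_{k+1}-z_k=-\alpha m_k$. Hence

$$\theta_k=z_k+u(z_k-z_{k-1}),\qquad z_{k+1}-z_k=\beta(z_k-z_{k-1})-\alpha(1-\beta)\hat g_k .$$

Take the coordinate along an eigenvector of $A$ with eigenvalue $a$, and set $t=\alpha a$. It satisfies

$$z_{k+1}+qz_{k-1}=pz_k-\alpha(1-\beta)\xi_k,\tag{4}$$

where $p=1+\beta-(1-\beta)(1+u)t$ and $q=\beta-(1-\beta)ut$. By stability, the following three numbers are positive:

$$1-q=(1-\beta)(1+ut),\qquad 1+q-p=(1-\beta)t,\qquad 1+q+p=2(1+\beta)(1-wt).\tag{5}$$

It follows that both roots of $x^2-px+q$ lie in the open unit disk. Nonreal roots have modulus $\sqrt q<1$. Real roots lie in the same component of $\mathbb R\setminus\{\pm1\}$, because the polynomial is positive at $\pm1$. Their product is $q<1$, so that component is $(-1,1)$.

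Up to a vanishing deterministic term, this coordinate of $\theta_k$ is therefore $\sum_{j=1}^{k-1}h_j(a)\xi_{k-j}$, with geometrically decaying coefficients $h_j(a)$. Put $H_j=h_j(A)$. The vector $\theta_k$ then converges in distribution to $\mathcal N(0,\Sigma_\theta)$, where

$$\Sigma_\theta=\sum_{j\ge1}H_jCH_j .\tag{6}$$

**The scalar variance.** The sum $\sum_jh_j(a)^2$ is the stationary variance of $\theta_k$ when (4) is driven by noise of variance one. In that stationary process, let $c_0=\mathbb Ez_k^2$ and $c_1=\mathbb Ez_kz_{k-1}$.

Multiply (4) by $z_k$, and separately by $z_{k+1}-qz_{k-1}$, and take expectations. The noise $\xi_k$ is independent of $(z_k,z_{k-1})$, and $\mathbb E\,\xi_kz_{k+1}=-\alpha(1-\beta)$. After dividing the second equation by $1-q$, we get

$$(1+q)c_1-pc_0=0,\qquad (1+q)c_0-pc_1=\frac{\alpha^2(1-\beta)^2}{1-q}.$$

Adding and subtracting gives

$$c_0\pm c_1=\frac{\alpha^2(1-\beta)^2}{(1-q)(1+q\mp p)}.$$

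Now $2\theta_k=(z_k+z_{k-1})+(1+2u)(z_k-z_{k-1})$, and the two summands are uncorrelated by stationarity. Using (5) and $(1-\beta)(1+2u)=2(1+\beta)w$,

$$\sum_jh_j(a)^2=\frac{(c_0+c_1)+(1+2u)^2(c_0-c_1)}2=\frac{\alpha^2}{2(1+ut)}\Big(\frac1t+\frac{(1+2u)w}{1-wt}\Big)=\frac{\alpha}{2a}\,r(t).$$

Thus $\sum_jH_j^2=V$, which is positive definite. By (6), $\operatorname{tr}\Sigma_\theta=\operatorname{tr}(CV)$, and $\Sigma_\theta=CV$ if $C$ commutes with $A$.

**The determinant.** The matrices $D_j=V^{-1/2}H_j$ are functions of $A$. They are therefore symmetric, and

$$\sum_jD_j^2=I,\qquad M:=V^{-1/2}\Sigma_\theta V^{-1/2}=\sum_jD_jCD_j .$$

Let $(f_i)$ and $(e_l)$ be orthonormal eigenbases of $M$ and $C$, with eigenvalues $\mu_i$ and $\gamma_l$. Then

$$\mu_i=\sum_l\pi_{il}\gamma_l,\qquad\text{where }\ \pi_{il}=\sum_j(f_i^TD_je_l)^2.$$

Every row and every column of $(\pi_{il})$ sums to one, because $\sum_jD_j^2=I$. Concavity of the logarithm gives

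$$\log\det M=\sum_i\log\mu_i\ge\sum_{i,l}\pi_{il}\log\gamma_l=\log\det C.$$

That is, $\det\Sigma_\theta\ge\det(CV)$. □

### 8.2 Proof of Theorem 1

**(a)** Put $X(\theta)=\max\{\mathcal R(\theta)-\hat{\mathcal R}(\theta),0\}$ and $N=2n-1$. For fixed $\theta$ and $x>0$, Hoeffding's inequality [5] for $n$ independent $[0,1]$-valued losses states that $\Pr(X\ge x)\le e^{-2nx^2}$. Hence

$$\mathbb E\,e^{NX^2}\le1+\int_1^\infty s^{-2n/N}\,ds=2n .$$

By Fubini's theorem and Markov's inequality, $\mathbb E_{\theta\sim P}\,e^{NX^2}\le2n/\epsilon$ with probability at least $1-\epsilon$. This event does not depend on $Q$. On it, writing $f_P$ and $f_Q$ for the densities, Jensen's inequality gives

$$N\,\mathbb E_QX^2-KL(Q\|P)=\mathbb E_Q\log\frac{e^{NX^2}f_P}{f_Q}\le\log\mathbb E_P\,e^{NX^2}\le\log\frac{2n}\epsilon .$$

Since $\mathcal R(Q)-\hat{\mathcal R}(Q)\le(\mathbb E_QX^2)^{1/2}$, part (a) follows.

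**(b)** Averaging the logarithm of the ratio of the two Gaussian densities, and then applying Lemma 1,

$$KL(Q\|P)=\mathcal E_1+\frac{\operatorname{tr}\Sigma_\theta}{2\lambda_0}-\frac12\log\det\Sigma_\theta=\mathcal E_1+\frac{\operatorname{tr}(CV)}{2\lambda_0}-\frac12\log\det(CV)-\Gamma .$$

Lemma 1 also gives $\Gamma\ge0$, with equality in the commuting case. Substituting $CV=\frac{\alpha}{2n_b}\Sigma A^{-1}r(\alpha A)$ turns the two middle terms into $\mathcal E_2+\Delta$. The expansion of $\Delta$ follows from $r(t)=1+\kappa t+O(t^2)$.

**(c)** If $\Delta\le2-\log2$, then (b) gives $KL(Q\|P)+\log2\le\mathcal E_1+\mathcal E_2+2$. Insert this in (a). □

### 8.3 Proof of Proposition 1

Put $s=\frac{\beta\nu}{1-\beta}$ and $\eta_i=\theta_i-\alpha s\,m_{i-1}$. Then $\eta_1=\theta_1$, and (1) and (2) give $\eta_{i+1}=\eta_i-\alpha\hat g_i$. Smoothness gives $\|\nabla\mathcal R(\eta_i)-g_i\|\le L\alpha s\|m_{i-1}\|$, and therefore

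$$\mathbb E\mathcal R(\eta_{i+1})\le\mathbb E\mathcal R(\eta_i)-\alpha\mathbb E\|g_i\|^2+L\alpha^2s\,\mathbb E\big[\|m_{i-1}\|\|g_i\|\big]+\frac{L\alpha^2}2\big(\mathbb E\|g_i\|^2+\sigma^2\big).\tag{7}$$

Let $G^2=\sum_{i\le k}\mathbb E\|g_i\|^2$ and $B^2=\sum_{i\le k}\mathbb E\|m_{i-1}\|^2$. Both are finite, since the gradient grows at most linearly. Write

$$m_{i-1}=(1-\beta)\sum_{j=0}^{i-2}\beta^j(g_{i-1-j}+\xi_{i-1-j}).$$

Apply the triangle inequality in the norm $(\sum_{i\le k}\mathbb E\|\cdot\|^2)^{1/2}$. Each shift of the gradient sequence has norm at most $G$, and the noise terms are orthogonal. This yields $B\le G+\sigma\sqrt{k(1-\beta)/(1+\beta)}$. By $xy\le\frac12(x^2+y^2)$,

$$sBG\le sG^2+\frac{G^2}{2(1-\beta)}+\frac{\beta^2\nu^2k\sigma^2}{2(1+\beta)}.$$

Sum (7) over $i\le k$ and apply Cauchy–Schwarz to the cross terms:

$$\alpha G^2\le\mathcal R(\theta_1)-\mathcal R^*+L\alpha^2\,\frac{2-\beta+2\beta\nu}{2(1-\beta)}\,G^2+\frac{L\alpha^2k\sigma^2}2\Big(1+\frac{\beta^2\nu^2}{1+\beta}\Big).$$

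Since $2-\beta+2\beta\nu\le3$ and $\alpha\le\frac{1-\beta}{3L}$, the coefficient of $G^2$ on the right is at most $\alpha/2$. Move that term to the left and divide by $k\alpha/2$. □
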